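# THE SAMPLING COMPLEXITY OF STOCHASTIC EXTENDED LINEAR-QUADRATIC CONTROL ON A FIXED TIME INTERVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic control problems on a fixed time interval divided into arbitrarily many stages. The control enters the drift linearly and may be constrained. The costs are convex, strongly convex in the control, and have Lipschitz gradients. This covers the fully quadratic case of extended linear-quadratic control. The data may have any dependence across stages, and are accessible only through conditional sampling and stagewise black-box evaluations.

A recursive multilevel method is shown to compute the current optimal control to root-mean-square accuracy $\varepsilon$ with expected work $\varepsilon^{-2}\exp(O(\log^{2/3}(1/\varepsilon)))$, uniformly in the number of stages and in the dimensions. A matching lower bound is proved for fully quadratic problems of sufficiently high dimension. For fixed smoothness constant $K\ge5$, the dimension-free black-box complexity is therefore $\varepsilon^{-2}\exp(\Theta(\log^{2/3}(1/\varepsilon)))$. The excess over the Monte Carlo rate is smaller than every power of $1/\varepsilon$ and larger than every power of $\log(1/\varepsilon)$.

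**Key words.** Extended linear-quadratic programming, multistage stochastic programming, multilevel Monte Carlo, gradient projection, oracle complexity.

**AMS(MOS) subject classifications.** 90C15, 90C20, 90C60, 65C05

## 1. Introduction.

Multistage stochastic optimization is a principal motivation for extended linear-quadratic programming [2]. For the fully quadratic case, Zhu and Rockafellar [1] developed methods built on separate minimizations and maximizations of the Lagrangian. On successively finer discretizations of deterministic control problems, they observed nearly constant iteration counts.

In a stochastic problem, one such minimization involves conditional expectations throughout a scenario tree, whose size is exponential in the number of stages. We ask whether independence of the discretization survives when these expectations must be sampled, and at what price. The difficulty is that the objectives have discontinuous second derivatives, so sampling noise can turn into bias of the same order at every stage.

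Let $h=1/N$, and let $\xi_0,\dots,\xi_N$ be a stochastic process. A *node* of stage $t$ is a history $(\xi_0,\dots,\xi_t)$, and $E_t$ denotes expectation given that node. Data and controls with index $t$ are measurable functions of the node. The problem is

$$(\mathcal P)\qquad\begin{aligned}&\text{minimize } J(u)=E\Big[h\sum_{t=0}^{N-1}\ell_t(x_t,u_t)+\ell_N(x_N)\Big]\\&\text{subject to } u_t\in U_t,\quad x_{t+1}=x_t+hB_tu_t,\quad x_0=0,\end{aligned}$$

and $\bar u$ denotes its solution. We assume the following for a known $K\ge1$.

(A1) $\|B_t\|\le1$, and $U_t$ is a closed convex set containing $0$.

(A2) The functions $\ell_t(x,u)-\frac12|u|^2$ and $\ell_N$ are convex, and every $\nabla\ell_t$, including $\nabla\ell_N$, is $K$-Lipschitz.

(A3) Every $\ell_t(0)$ is integrable, and $|\nabla\ell_t(0)|\le M$ for a random variable $M$ with $EM^2<\infty$.

The *fully quadratic* case, with the control scaled so that its quadratic term is $\frac12|u|^2$, has

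$$\ell_t(x,u)=p_t\cdot u+\tfrac12|u|^2+c_t\cdot x+\max_{v\in V_t}\big\{v\cdot(q_t-C_tx-D_tu)-\tfrac12v\cdot Q_tv\big\},\tag{1.1}$$

and a terminal cost of the same form without $u$. Here $U_t,V_t$ are polyhedral and $Q_t$ is positive definite. If $\|Q_t^{-1/2}[C_t\ D_t]\|\le\gamma$, then (A2) holds with $K=1+\gamma^2$; compare [1, Proposition 1.4].

The dynamics in $(\mathcal P)$ are a normal form. Suppose instead that $x_{t+1}=(I+hA_t)x_t+hB_tu_t+w_{t+1}$, with $\|A_t\|\le a$ and $ha\le\frac12$. Subtracting the uncontrolled trajectory, multiplying by the inverse fundamental matrix and rescaling gives $(\mathcal P)$, with $K$ multiplied by $e^{O(a)}$. That trajectory and matrix then count as stage data.

A *method* knows $K$, $N$ and the dimensions, and may randomize. It has two operations, each costing one unit of *work*.

- A *draw* continues a previously obtained node to stage $N$, independently and according to the conditional law. It returns names for the new nodes.
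- An *evaluation* at a named node returns $\ell_t$ and $\nabla\ell_t$ at a chosen point, a product with $B_t$ or $B_t^T$, or a projection on $U_t$. In the case (1.1), it may also return the maximizer over $V_t$ for a chosen linear term.

The method learns the random data only through evaluations. These are the stagewise counterparts of the double decomposability operations in [1].

**THEOREM 1.1.** (Upper bound.) *Under* (A1)–(A3) *there is a method with the following properties, where $C$ is bounded by a polynomial in $K$ alone. Given $0<\varepsilon\le\frac12$, a node of stage $t$ and a state $x$, it uses expected work at most*

$$\varepsilon^{-2}\exp\big(C\log^{2/3}(1/\varepsilon)\big).\tag{1.2}$$

*It returns a point of $U_t$ whose mean squared distance from the optimal control at that node and state is at most $\varepsilon^2(E_tM^2+|x|^2)$. Calling it once at each stage gives a feasible, nonanticipative randomized policy $u$ with $J(u)-J(\bar u)\le C\varepsilon^2EM^2$.*

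**THEOREM 1.2.** (Lower bound.) *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for $\varepsilon<\varepsilon_0$. Suppose a method estimates $\bar u_0$ with mean squared error at most $\varepsilon^2$ on every fully quadratic problem satisfying* (A1)–(A3) *with $K=5$, $M=1$ and deterministic $\xi_0$, in all dimensions and for all $N$. Then its worst-case expected work is at least*

$$\varepsilon^{-2}\exp\big(c\log^{2/3}(1/\varepsilon)\big).$$

The length of the time interval is absorbed in $K$, so (1.2) is not uniform over growing intervals. Control of the diffusion coefficient is not covered. The lower bound uses dimensions that grow with $\varepsilon$, and makes no assertion about fixed dimension or explicitly given data. No practical efficiency is claimed for our constants.

The standard bounds for conditional sample average approximation [3] and dynamic stochastic approximation [4] have exponents that grow with $N$. Multilevel methods reach or approach the Monte Carlo rate for nested expectations and compositional problems of fixed depth [5], [6]. The methods of [7], [8] avoid exponential dependence on $N$ by evaluating the iterates of a first-order method on demand. Their bounds are exponential in the number of iterations, so even linear convergence leaves an exponent depending on the condition number.

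Closest to Theorem 1.1 are the multilevel Picard methods [9], [10], which attain work $\varepsilon^{-2-\delta}$ for every $\delta>0$ for semilinear heat equations. Their treatment of gradient nonlinearities relies on nondegenerate Brownian noise. We take from them the idea that integration in time can compensate for recursive sampling, as well as the use of nonuniformly sampled times. Multilevel differences and their randomization are as in [11], [12], and were applied to minimizers in [13]. Hiding information in high dimension is a standard device for lower bounds [14], [15]. The new ingredients are a stability estimate for randomly updated optimal trajectories and a construction that makes sampling losses multiply across scenarios and times.

Throughout, $C$ denotes a constant bounded by a polynomial in $K$, which may change between occurrences. The numbered constants $C_1,\dots,C_4\ge1$ below are fixed constants of this kind. Put $R_t(x)^2=E_tM^2+|x|^2$. Starting from $\varphi_N=\ell_N$, define

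$$\psi_t=E_t\varphi_{t+1},\qquad f_t(x,u)=\ell_t(x,u)+h^{-1}\psi_t(x+hB_tu),\qquad\varphi_t(x)=h\min_{u\in U_t}f_t(x,u).$$

The minimizer $\pi_t(x)$ is the optimal feedback.

**PROPOSITION 1.3.** (Properties of the cost-to-go.) *The functions $\varphi_t,\psi_t$ are convex with $2K$-Lipschitz gradients. Hence $f_t(x,\cdot)$ is $1$-strongly convex with $3K$-Lipschitz gradient. Let $(x_s^*,u_s^*)$ be the optimal continuation from $x_{t+1}^*=z$, and put*

$$\Gamma_s=h\sum_{s<r<N}\nabla_x\ell_r(x_r^*,u_r^*)+\nabla\ell_N(x_N^*).$$

*Then $\nabla\psi_s(x_{s+1}^*)=E_s\Gamma_s$ for $s\ge t$, and*

$$E_t|x_s^*|^2+E_t|\Gamma_t|^2\le CR_t(z)^2\quad(s>t),\qquad f_t(x,0)-f_t(x,\pi_t(x))\le C_1R_t(x)^2.\tag{1.3}$$

*Proof.* We use backward induction. Partial minimization preserves convexity. The function $hf_t(\cdot,\pi_t(x))$ majorizes $\varphi_t$ and touches it at $x$. The resulting quadratic upper bounds show that $\varphi_t$ is differentiable, that $\operatorname{Lip}\nabla\varphi_t\le hK+\operatorname{Lip}\nabla\psi_t$, and that

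$$\nabla\varphi_t(x)=h\nabla_x\ell_t(x,\pi_t(x))+\nabla\psi_t(x+hB_t\pi_t(x)).$$

The same induction bounds $|\nabla\varphi_t(x)|$ and $|\pi_t(x)|$ by multiples of $R_t(x)$, for now depending on $N$. This justifies differentiation under the expectations and gives square integrability. Iterating the last formula gives the identity for $\nabla\psi_s$.

Let $\|u^*\|^2=E_t\,h\sum_{s>t}|u_s^*|^2$. We have $|x_s^*-z|\le(h\sum_r|u_r^*|^2)^{1/2}$, and the gradients along the zero control have norm at most $M+K|z|$. Comparing $u^*$ with the zero control and using (A2), we obtain

$$0\ge\tfrac12\|u^*\|^2-6KR_t(z)\|u^*\|.$$

The first bound in (1.3) follows. The second follows because its left side is at most $\frac12|\nabla_uf_t(x,0)|^2$. □

## 2. Formulation of the Algorithms.

The method has parameters $\theta\in(0,1]$ and $\lambda>0$, to be chosen in Section 4.

Suppose a routine produces a random estimate $X(\delta')$ of a vector $X^*$ for each tolerance $\delta'\in(0,1]$. Given $\delta\in(0,1]$, let $\delta_l=2^l\delta$ for $0\le l\le L$, where $\frac12<\delta_L\le1$. The *multilevel differences* are

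$$\Delta_l=X(\delta_l)-X(\delta_{l+1})\quad(l<L),\qquad\Delta_L=X(\delta_L).$$

If $E|X(\delta')-X^*|^2\le C\delta'^2R^2$ and $E|X^*|^2\le CR^2$, then

$$\sum_lE\Delta_l=EX(\delta),\qquad E|\Delta_l|^2\le C\delta_l^2R^2.\tag{2.1}$$

Levels receive the weights $n_l=\theta^{-1}2^{(2+\theta)l}$. Since $\sum_{l\ge0}2^{-\theta l}\le2/\theta$,

$$\sum_l\frac{\delta_l^2}{n_l}\le2\delta^2,\qquad\sum_ln_l\delta_l^{-2-2\theta}\le2\theta^{-2}\delta^{-2-2\theta}.\tag{2.2}$$

As seen from stage $t$, a stage $s>t$ receives the weight $w_s=h\lambda^{-1}e^{\lambda(s-t)h}$. Since $h\sum_{s>t}e^{-\lambda(s-t)h}\le1/\lambda$,

$$\sum_{s>t}\frac{h^2}{w_s}\le1,\qquad\sum_{s>t}w_se^{-2\lambda(s-t)h}\le\lambda^{-2}.\tag{2.3}$$

The following three routines accept tolerances $\varepsilon\in(0,1]$. Every call uses fresh randomness.

**Algorithm 1.** (*Control*, at a node of stage $t$ and a state $x$.)

*Step 0* (initialization). Set $u^0=0$ and $\zeta=1-1/(6K)$. Let $I$ be the least integer with $2C_1\zeta^I\le\varepsilon^2$.

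*Step 1* (gradient projection). For $i=0,\dots,I-1$, obtain $y^i$ from Algorithm 2 at $z=x+hB_tu^i$ with tolerance $\zeta^{i/2}/5$. Let $u^{i+1}$ be the projection on $U_t$ of

$$u^i-\big(\nabla_u\ell_t(x,u^i)+B_t^Ty^i\big)/(3K).$$

*Step 2* (output). Return $u^I$.

**Algorithm 2.** (*Costate*, at a node of stage $t$ and a point $z$.)

*Step 1* (sampling). Set $\delta=\varepsilon/2$. For each level $l$, make $\lceil C_2n_l\rceil$ draws from the node. On each drawn scenario form one difference $\Delta_l$, where $X(\delta')$ is the output of Algorithm 3 on that scenario with tolerance $\delta'$.

*Step 2* (output). Average within each level, and return the sum of the averages.

**Algorithm 3.** (*Sweep*, along a given scenario from $x_{t+1}=z$.)

*Step 1* (random updates). Set $\delta=\varepsilon/C_3$. For $s=t+1,\dots,N-1$, define

$$X(\delta')=\big(B_su,\ \nabla_x\ell_s(x_s,u)\big),$$

where $u$ is the output of Algorithm 1 with tolerance $\delta'$ at state $x_s$ and at the scenario's node of stage $s$. For each $l$, independently generate a Poisson number of independent copies of $\Delta_l$, with mean number $w_sn_l$. Set

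$$(P_s,P_s')=h\sum_l\frac{\text{sum of the copies of }\Delta_l}{w_sn_l},\qquad x_{s+1}=x_s+P_s.$$

*Step 2* (output). Return $G=\sum_sP_s'+\nabla\ell_N(x_N)$.

A stage at which all Poisson numbers vanish requires no evaluation. The recursion is finite because Algorithm 3 calls Algorithm 1 only at later stages.

## 3. Accuracy of the Algorithms.

**THEOREM 3.1.** (Error estimates.) *The constants $C_2,C_3$ can be chosen independently of $\theta,\lambda,N$ so that the outputs $u,y,G$ of Algorithms 1, 2, 3 satisfy*

$$E|u-\pi_t(x)|^2\le2E\big[f_t(x,u)-f_t(x,\pi_t(x))\big]\le\varepsilon^2R_t(x)^2,\tag{3.1}$$

$$E|y-\nabla\psi_t(z)|^2\le\varepsilon^2R_t(z)^2,\tag{3.2}$$

$$E|G-\Gamma_t|^2\le\varepsilon^2R_t(z)^2.\tag{3.3}$$

*Expectations are conditional on the node of stage $t$. In* (3.3) *they include the draw of the scenario.*

*Proof.* Assume (3.1) at all stages after $t$, which is vacuous for $t=N-1$. We prove (3.3), (3.2) and (3.1) at $t$, in that order.

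*The sweep.* Let $\mathcal G_s$ be generated by the node of stage $s$ and the randomness used by the sweep before stage $s$. Given $\mathcal G_s$, the rest of the scenario has its original conditional law and is independent of the computations at stage $s$. Put

$$S=\max_{t<s\le N}ER_s(x_s)^2,$$

which is finite by induction over $s$.

Let $\tilde u_s\in U_s$ be the conditional mean, given $\mathcal G_s$, of the output of Algorithm 1 at $x_s$ with tolerance $\delta$. Let $(m_s,m_s')$ be $(P_s,P_s')$ minus its conditional mean. By (2.1),

$$x_{s+1}=x_s+hB_s\tilde u_s+m_s.$$

A Poisson sum of copies of $\Delta$, divided by the mean number $\mu$ of copies, has variance $E|\Delta|^2/\mu$. Hence (2.1)–(2.3) give

$$\sum_sE\big(|m_s|^2+|m_s'|^2\big)\le C\delta^2S.\tag{3.4}$$

Since $\nabla\psi_s$ is $2K$-Lipschitz and $m_s$ is centered,

$$\begin{aligned}h\ell_s(x_s,\tilde u_s)+E[\varphi_{s+1}(x_{s+1})\mid\mathcal G_s]&\le hf_s(x_s,\tilde u_s)+KE[|m_s|^2\mid\mathcal G_s]\\&\le\varphi_s(x_s)+\tfrac12h\delta^2R_s(x_s)^2+KE[|m_s|^2\mid\mathcal G_s].\end{aligned}$$

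The second line uses Jensen's inequality and (3.1). Summation yields

$$\tilde J:=E\Big[h\sum_{s>t}\ell_s(x_s,\tilde u_s)+\ell_N(x_N)\Big]\le\psi_t(z)+C\delta^2S.\tag{3.5}$$

For a lower estimate, apply (A2) at the optimal continuation and substitute

$$x_s-x_s^*=\sum_{t<r<s}\big(hB_r(\tilde u_r-u_r^*)+m_r\big).\tag{3.6}$$

This gives

$$\tilde J\ge\psi_t(z)+\tfrac12\|\tilde u-u^*\|^2+\sum_sE\Big[h\big(\nabla_u\ell_s(x_s^*,u_s^*)+B_s^T\Gamma_s\big)\cdot(\tilde u_s-u_s^*)+\Gamma_s\cdot m_s\Big].\tag{3.7}$$

Conditional independence gives $E[\Gamma_s\cdot m_s]=0$. Conditioning on $\mathcal G_s$ turns the coefficient of $h(\tilde u_s-u_s^*)$ into $\nabla_uf_s(x_s^*,u_s^*)$. That term is therefore nonnegative, by optimality of $u_s^*$ on $U_s$. From (3.4)–(3.7) and the orthogonality of the $m_s$ we conclude that

$$\|\tilde u-u^*\|^2+\max_sE|x_s-x_s^*|^2\le C\delta^2S.\tag{3.8}$$

With (1.3), this implies $S\le CR_t(z)^2+C\delta^2S$. Thus $S\le CR_t(z)^2$ once $C_3$ is large enough.

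The error $G-\Gamma_t$ consists of $\sum_sm_s'$, the terminal gradient error, and the $h$-weighted sum of the conditional mean errors in $\nabla_x\ell_s$. By (3.1), the control computed with tolerance $\delta$ has conditional variance at most $\delta^2R_s(x_s)^2$ about $\tilde u_s$. Lipschitz continuity, (3.4) and (3.8) therefore give $E|G-\Gamma_t|^2\le C\delta^2S$. For large $C_3$ this is (3.3).

*The costate.* By (3.3) and Proposition 1.3, the bias is at most $\delta R_t(z)$. By (2.1) and (2.2), the variance is at most $C\delta^2R_t(z)^2/C_2$. For large $C_2$ we obtain (3.2).

*The control.* Write $f=f_t(x,\cdot)$, $\pi=\pi_t(x)$, $R=R_t(x)$ and $d_i=f(u^i)-f(\pi)$. Let $e^i$ be the error in the gradient used at iteration $i$. The projection inequality and the quadratic upper bound for $f$ give, for every $v\in U_t$,

$$f(u^{i+1})\le f(u^i)+\nabla f(u^i)\cdot(v-u^i)+\tfrac{3K}2|v-u^i|^2+e^i\cdot(v-u^{i+1})-\tfrac{3K}2|v-u^{i+1}|^2.$$

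Taking $v=u^i+(\pi-u^i)/(3K)$ and using strong convexity, we get

$$d_{i+1}\le\Big(1-\frac1{3K}\Big)d_i+\frac{|e^i|^2}{6K}.$$

We claim that $Ed_i\le C_1\zeta^iR^2$. This holds for $i=0$ by (1.3). If it holds for $i$, then $E|u^i|^2\le4d_0+4Ed_i\le8C_1R^2$. By (3.2),

$$E|e^i|^2\le\tfrac1{25}\zeta^i(2+16C_1)R^2\le C_1\zeta^iR^2,$$

and the claim follows for $i+1$. The choice of $I$ now gives (3.1). None of the constants depends on $t$. □

## 4. Rate of Convergence.

**THEOREM 4.1.** (Work estimate.) *There is a constant $C_4$ such that, with $A=2C_4\theta^{-2}$ and $\lambda=(2C_4)^{1/2}\theta^{-2}$, the expected work of Algorithm 1 at stage $t$ is at most*

$$Ae^{2\lambda(1-th)}\varepsilon^{-2-2\theta}.$$

*Proof.* Write $A_t=Ae^{2\lambda(1-th)}$, and assume the assertion at later stages. By (2.2) and (2.3), a sweep costs at most

$$1+C\sum_{s>t}\sum_lw_sn_lA_s\delta_l^{-2-2\theta}\le C\big(1+A_t\theta^{-2}\lambda^{-2}\big)\varepsilon^{-2-2\theta}.$$

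By (2.2), the cost of Algorithm 2 is at most $C\theta^{-2}$ times this bound. The tolerances $\varepsilon_i$ in Algorithm 1 decrease geometrically, and $\sum_{i<I}\varepsilon_i^{-2-2\theta}\le C\varepsilon^{-2-2\theta}$. Algorithm 1 therefore costs at most

$$C_4\big(\theta^{-2}+A_t\theta^{-4}\lambda^{-2}\big)\varepsilon^{-2-2\theta},$$

where $C_4$ does not depend on $\theta,\lambda,A$ or $t$. With the stated choices, each of the two terms contributes at most $\frac12A_t\varepsilon^{-2-2\theta}$. □

*Proof of Theorem 1.1.* Taking $\theta=(1+\log(1/\varepsilon))^{-1/3}$ gives (1.2), and (3.1) gives the accuracy.

For the resulting policy, put $S=\max_tER_t(x_t)^2$. Telescoping the cost-to-go gives $J(u)-J(\bar u)\le\frac12\varepsilon^2S$. The argument for (3.7), now with no terms $m_s$, gives $\frac12\|u-\bar u\|^2\le J(u)-J(\bar u)$. The argument for (1.3), started at stage $0$, bounds the second moments of the optimal states by $CEM^2$. Thus $S\le CEM^2+2\varepsilon^2S$, and the last assertion follows. □

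## 5. Construction of Hard Problems.

Theorem 4.1 loses a factor $\theta^{-2}$ in averaging over scenarios and another in averaging over times. We now build problems in which both losses occur repeatedly. Each gradient term that matters is confined to a small ball, whose location must be estimated by averaging other such terms. Auxiliary symbols from Sections 2–4 are reassigned from here on.

Fix a smooth function $\chi$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$, and a sufficiently small absolute constant $\kappa\le1/20$. For a sufficiently large integer $m$, set

$$\eta=32^{-m},\quad D=\lfloor\kappa^2m^2/2000\rfloor,\quad H=\eta^{-10},\quad N=DH,\quad\varrho=(1+h)^{-1}.$$

A further parameter $n$ will tend to infinity with these fixed. A *Gaussian vector* has the law $\mathcal N(0,I/n)$ on $\mathbb R^n$.

Divide the stages $0,\dots,N-1$ into $D$ consecutive blocks of length $H$. The state consists of vectors $a^d,b^d\in\mathbb R^n$ for $1\le d\le D$. The control is $(\alpha,\beta)\in\mathbb R^{2n}$ and is unconstrained. In block $d$ it adds $h\alpha$ to $a^d$ and $h\beta$ to $b^d$.

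The random data are attached to two kinds of *sites*, arranged in layers $\nu=1,\dots,2D$.

- Each node in block $d$ carries a *stage site* of layer $2d-1$. Its *chain* consists of the stage sites of that block which lead to it, itself included.
- Each node of stage $dH$, $1\le d\le D$, carries a *junction* of layer $2d$. Its chain consists of itself alone.

The *receiver* $p^-$ of a junction $p$ is the stage site one stage earlier. The receiver of a stage site in a block $d\ge2$ is the junction at the start of that block. In both cases $p^-$ lies in the preceding layer. The site at stage $0$ is denoted by $p_0$.

Define scales by

$$\tau_{2D}=1,\qquad\tau_{2d-1}=\eta^{13}\tau_{2d},\qquad\tau_{2d-2}=\eta^3\tau_{2d-1}.$$

A site of layer $\nu$ has radii $r_j=32^{-j}\eta\tau_\nu$ for $1\le j\le m$, so that $r_m=\eta^2\tau_\nu$. Its *gain* is

$$\lambda_p=\begin{cases}\varrho^{H-s}\ge\frac13&\text{for the $s$th stage site of a block},\\[2pt]h\sum_{s=1}^H\varrho^{2(H-s)+1}\ge\frac1{9D}&\text{for a junction}.\end{cases}\tag{5.1}$$

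Every site has independent Gaussian vectors $g_j(p),e_j(p),z_j(p)$, $1\le j\le m$. Those at stage $t$ make up $\xi_t$. In particular $\xi_0$ is random for now. For $p$ in layer $\nu$, put

$$\begin{aligned}S_j(p)&=\tau_\nu\sum_{p'\text{ in the chain of }p}g_j(p'),&S(p)&=\sum_jS_j(p),\\k_j(p)&=\kappa r_je_j(p)+S_j(p^-)\quad(\nu\ge2),&k(p)&=\sum_jk_j(p),\\c_j(p)&=-\lambda_pS(p)+\tfrac18r_jz_j(p).\end{aligned}\tag{5.2}$$

Let $o_j=-\sum_{i<j}k_i(p)$ at a stage site, and $o_j=0$ at a junction. For $2\le\nu<2D$ define

$$\Lambda_p(w,o)=\sum_{j=1}^m\chi\Big(\frac{|(w,o)-(c_j,o_j)|}{r_j}\Big)\,k_j\cdot(o-o_j).$$

We call the $j$th term a *lock* and $w$ its *key variable*. In layer 1 put $\Lambda_p=0$. The cost at a stage site $p$ in block $d$ and the terminal cost are

$$\begin{aligned}\ell_t&=|\alpha|^2+|\beta|^2+\varrho\big(|a^d|^2+|b^d|^2\big)+2\Lambda_p\big((1+h)\alpha+a^d,\ \beta\big),\\\ell_N&=|x|^2+2\sum_{d=1}^{D-1}\Lambda_{p_d}(b^{d+1},a^d)+2k(p_D)\cdot a^D,\end{aligned}\tag{5.3}$$

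where $p_d$ is the scenario's junction of layer $2d$. The term belonging to a site is omitted if some Gaussian vector in the history through that site has norm greater than $3/2$.

Let $\mathcal F$ be the class of $C^2$ functions $F$ with $\frac12I\preceq\nabla^2F\preceq3I$, $|F(0)|\le1$ and $|\nabla F(0)|\le\frac12$.

**PROPOSITION 5.1.** (Regularity.) *The supporting balls of the locks at a site are nested whenever its term is present. The function $\ell_N$ belongs to $\mathcal F$, and so does $\ell_t-\frac12|u|^2$ as a function of $(a^d,b^d,\alpha,\beta)$. This remains true if only an initial segment of the locks is kept at each site.*

*Proof.* When the term is present, $|S_j(p^-)|\le\frac32\eta^3\tau_\nu$. Hence $|k_j|\le2\kappa r_j$ for large $m$. Consecutive centers are at distance at most $\frac3{16}(r_j+r_{j+1})+2\kappa r_j$. Thus ball $j+1$ lies within distance $r_j/2$ of center $j$, where lock $j$ is affine.

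At any point, at most one lock of the site therefore has a nonzero Hessian, and that Hessian has norm $O(\kappa)$. The junctions act on disjoint sets of variables, and the linear map inside a stage lock has norm less than $3$. The Hessian bounds follow for small $\kappa$. The values and gradients at $0$ are $O(D\eta)$. □

**PROPOSITION 5.2.** (An almost stationary policy.) *There is a policy $u^\circ$ with first control $(-\varrho^HS(p_0),0)$ such that $\|\nabla J(u^\circ)\|\to0$ as $n\to\infty$. The gradient is taken in the Hilbert space of square-integrable nonanticipative controls. The states and controls of $u^\circ$ have fourth moments bounded independently of $n$.*

*Proof.* Let $u^\circ$ solve the quadratic problem obtained by replacing each $\Lambda_p(w,o)$ outside layer 1 with $k(p)\cdot o$, and omitting no terms. This problem separates over the vectors $a^d,b^d$. After division by $2$, each part has dynamics $y_{s+1}=y_s+hv_s$, $y_1=0$, and cost

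$$h\sum_{s=1}^H\big(\tfrac12|v_s|^2+\tfrac\varrho2|y_s|^2+f_s\cdot v_s\big)+\tfrac12|y_{H+1}|^2+f\cdot y_{H+1},$$

where $s$ is the position within the block. Backward induction shows that the expected cost-to-go after decision $s$ has gradient $y+\mu_s$, where

$$\mu_H=E_Hf,\qquad\mu_{s-1}=\varrho E_{s-1}(\mu_s-hf_s),\qquad(1+h)v_s+y_s=-(\mu_s+f_s).\tag{5.4}$$

For $a^d$ we have $f_s=0$ and $f=k(p_d)$. At the $s$th stage site $p$ this gives $\mu_s=\varrho^{H-s}S(p)$, and so

$$(1+h)\alpha_s+a_s^d=-\lambda_pS(p),\qquad|a_{H+1}^d|\le\max_s|\mu_s|.\tag{5.5}$$

Since $b^1$ remains zero, the first control is as stated.

For $b^d$ with $d\ge2$, we have $f=0$ and $f_s=Z+X_s$. Here $Z=S(p_{d-1})$, and $X_s=\kappa\sum_jr_je_j(p)$ is centered and independent of the past. Then $\mu_s=-(1-\varrho^{H-s})Z$, and

$$\beta_s=-\varrho\big(b_s^d+\varrho^{H-s}Z+X_s\big),\qquad b_{s+1}^d=-h\sum_{i\le s}\varrho^{s-i+1}\big(\varrho^{H-i}Z+X_i\big).\tag{5.6}$$

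As $n\to\infty$, the finitely many Gaussian vectors on a scenario become orthonormal in probability. With $\tau=\tau_{2d-1}$, the limiting norms satisfy $|Z|\le m\eta^3\tau$ and $|X_s|\le\eta\tau$. The $X_i$ contribute at most $h\sqrt H\,\eta\tau\le\eta^6\tau$ to $b_{s+1}^d$. From (5.5) and (5.6) we obtain, for the limiting norms,

$$|\beta_s+k(p)|=O(m\eta^3\tau),\qquad|b_{H+1}^d+\lambda_{p_{d-1}}Z|\le\eta^3\tau_{2d-2},\qquad|a_{H+1}^d|\le m\eta^3\tau_{2d}.$$

Thus the argument of each $\Lambda_p$ is within $O(m\eta)r_m$ of $(-\lambda_pS(p),o_{m+1})$. With probability tending to one, no term is omitted, and the distance of this argument from the $j$th center is at most

$$\tfrac3{16}r_j+2\kappa\sum_{i\ge j}r_i+O(m\eta)r_m<\tfrac12r_j.$$

On that event, the gradients of (5.3) along $u^\circ$ equal those of the quadratic problem.

The states and controls of $u^\circ$ are fixed linear combinations of Gaussian vectors, so they and the gradients have bounded fourth moments. The exceptional event therefore contributes $o(1)$ in $L^2$. □

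The next result puts these costs in the form (1.1) without allowing an evaluation to reveal distant locks.

**PROPOSITION 5.3.** (Local polyhedral models.) *Fix the dimension and $\sigma>0$. There are $\delta>0$ and polyhedra $V(F)$, $F\in\mathcal F$, such that*

$$\tilde F(w)=\max_{(y,t)\in V(F)}\big\{y\cdot w-t-\tfrac18|y|^2-\tfrac\delta2t^2\big\}$$

*has the following properties.*

(a) *$\nabla\tilde F$ is $4$-Lipschitz, and $|\nabla\tilde F(w)-\nabla F(w)|\le\sigma$ for $|w|\le1/\sigma$.*

(b) *If $(y,t)\in V(F')$, and $F=F'$ on the ball of radius $\sigma$ about $(\nabla F')^{-1}(y)$, then $V(F)$ and $V(F')$ coincide near $(y,t)$.*

*Proof.* The function $\Psi=F^*-\frac18|\cdot|^2$ has Hessian between $\frac1{12}I$ and $2I$. Choose a cube $Y$ containing $\nabla F(w)$ for all $F\in\mathcal F$ and $|w|\le1/\sigma$. Choose a fine finite grid in a ball that contains all the sets $(\nabla F)^{-1}(Y)$. Let $V(F)$ consist of the points $(y,t)$ with $y\in Y$ that lie above the tangent plane to $\Psi$ at $\nabla F(g)$ for every grid point $g$.

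That plane depends only on $g$, $F(g)$ and $\nabla F(g)$. At $y=\nabla F(w)$, it falls below $\Psi$ by an amount between two positive absolute multiples of $|w-g|^2$. The highest planes at $y$ therefore come from grid points within a fixed multiple of the covering radius from $w$. For a fine enough grid this proves (b).

As the covering radius and $\delta$ tend to zero, the objective maximized over $t$ converges to $y\cdot w-F^*(y)$, uniformly in $y\in Y$, $w$ and $F$. Strong concavity gives uniform convergence of the maximizing $y$, which is $\nabla\tilde F(w)$. The Lipschitz bound comes from the term $\frac18|y|^2$. □

Apply this to the functions in Proposition 5.1, with $\sigma=\sigma_n\to0$. For large $n$, the stage costs $\frac12|u|^2+\tilde F$ and the terminal cost $\tilde\ell_N$ define a fully quadratic problem $(\mathcal P_n)$ with $K=5$ and $M=1$. By (a) and the moment bounds, its gradient at $u^\circ$ also tends to zero. Since its objective is strongly convex and $N$ is fixed,

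$$\bar u_0-\big(-\varrho^HS(p_0),0\big)\to0\quad\text{in }L^2.\tag{5.7}$$

## 6. Proof of the Lower Bound.

We compare a method's run on $(\mathcal P_n)$ with an idealized run in which certain vectors are disclosed to it outright.

Every vector in (5.2) is a linear combination of the Gaussian vectors at the nodes obtained so far. Identify it with its coefficient vector, and use the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ on coefficients. Let $\operatorname{dist}(X)$ be the distance of $X$ from the span of the combinations disclosed so far.

After each draw, disclose $k_1,\dots,k_m$ at the new junction of layer $2D$. Then repeat the following, in a fixed order, for as long as possible. If the first closed lock $j$ at an obtained site satisfies $\operatorname{dist}(c_j)\le2r_j$, *open* it and disclose $c_j$ and $k_j$. Evaluations are answered from the polyhedral models of the costs with all closed locks deleted and no other terms omitted. If such a cost falls outside $\mathcal F$, a fixed default answer is given.

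These answers depend only on disclosed vectors. Each disclosure is selected using earlier disclosures and the method's own randomness. By induction on the disclosures, any combination $X$ is conditionally Gaussian with covariance $\operatorname{dist}(X)^2I/n$. Among balls of a given radius, the one centered at the mean has the greatest probability. Hence, for any point $w$ determined by the idealized run so far,

$$\operatorname{dist}(X)\ge2r\quad\Longrightarrow\quad\Pr\{|w-X|\le\tfrac32r\}\le\Pr\{|g|\le\tfrac34\}=o(1),\tag{6.1}$$

where $g$ is a Gaussian vector.

**PROPOSITION 6.1.** (Comparison of the runs.) *For any fixed number of operations, the actual and idealized runs coincide with probability $1-o(1)$ as $n\to\infty$, uniformly over methods.*

*Proof.* With probability $1-o(1)$, all Gaussian vectors at the obtained nodes have norm at most $3/2$.

An evaluation that involves random data is determined by maximizing a strictly concave quadratic over some $V(F)$. Let $F'$ be $F$ with its closed locks deleted, and let $(y,t)$ be the maximizer over $V(F')$. The point $w'=(\nabla F')^{-1}(y)$ is determined by the idealized run. By (6.1), with probability $1-o(1)$, its key variable at each site involved is farther than $\frac32r_j$ from the center $c_j$ of the first closed lock.

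Since the balls are nested, $F=F'$ on the $\sigma_n$-ball about $w'$ for large $n$. By Proposition 5.3(b), $(y,t)$ is a local maximizer over $V(F)$, and hence the global one. The number of exceptional events is bounded independently of $n$. □

**PROPOSITION 6.2.** (Cost of opening locks.) *After at most $Q$ draws in the idealized run,*

$$\operatorname{dist}(S(p_0))^{-2}\le\tau_1^{-2}+4^{1-D}\eta^{-4}Q.$$

*Proof.* Let $j(p)$ be the number of open locks at $p$, with $j(p)=m$ in layer $2D$. Call $p$ *active* if $j(p)\ge1$. Put $\omega(p)=r_{j(p)}(p)^{-2}$ for active sites and $\omega(p)=0$ otherwise. Let $\Omega_\nu$ be the sum of $\omega$ over layer $\nu$. Each draw creates one site of layer $2D$, so

$$\Omega_{2D}\le\eta^{-4}Q.\tag{6.2}$$

Fix an active site $p$ in a layer $2\le\nu<2D$, and write $j=j(p)$. Let $\mathcal A(p)$ consist of the active sites $p''$ for which $p$ is the last active site before $p''$ in its chain. Let $\mathcal B(p)$ consist of the sites $p'$ of layer $\nu+1$ for which $p$ is the last active site in the chain of the receiver $(p')^-$. Define the coefficient vector

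$$\phi=\frac1{m\tau_\nu}\sum_{i=1}^m\Big(g_i(p)-\sum_{p''\in\mathcal A(p)}g_i(p'')\Big)-\frac1{m\kappa}\sum_{p'\in\mathcal B(p)}\ \sum_{i\le j(p')}\frac{e_i(p')}{r_i(p')}+8\lambda_p\sum_{i<j}\frac{z_i(p)}{r_i(p)}.$$

For a site $\hat p$ of layer $\nu$, the product $\langle S_i(\hat p),\phi\rangle$ equals $1/m$ if $p$ is the last active site in the chain of $\hat p$, and equals $0$ otherwise. So $\phi$ is orthogonal to the centers at all other active sites of this layer. The second group of terms makes $\phi$ orthogonal to all disclosed $k_i$ of layer $\nu+1$. The third makes it orthogonal to $c_i(p)$ for $i<j$. Apart from $c_j(p)$, no other disclosed combination meets the support of $\phi$.

Now $\langle c_j(p),\phi\rangle=-\lambda_p$. Just before lock $j$ opened, we therefore had $\lambda_p/\|\phi\|\le\operatorname{dist}(c_j)\le2r_j$. Summing the geometric series in the radii gives

$$\frac{\lambda_p^2\omega(p)}4\le\|\phi\|^2\le\frac{1+|\mathcal A(p)|}{m\tau_\nu^2}+\frac2{m^2\kappa^2}\sum_{p'\in\mathcal B(p)}\omega(p')+\frac{\lambda_p^2\omega(p)}8.\tag{6.3}$$

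Sum (6.3) over the active sites of layer $\nu$. The sets $\mathcal A(p)$ are disjoint, as are the sets $\mathcal B(p)$, and $\tau_\nu^{-2}\le\eta^2\omega(p)$ for each active $p$. If $\lambda$ is the lower bound in (5.1) for this layer, then

$$\frac{\lambda^2}8\Omega_\nu\le\frac{2\eta^2}m\Omega_\nu+\frac2{m^2\kappa^2}\Omega_{\nu+1}.$$

For large $m$ this yields $\Omega_{\nu+1}\ge\kappa^2m^2\lambda^2\Omega_\nu/32$. A junction layer and a stage layer together multiply $\Omega$ by at least

$$\Big(\frac{\kappa^2m^2}{864D}\Big)^2\ge4.$$

There are $D-1$ such pairs. By (6.2), $\Omega_2\le4^{1-D}\eta^{-4}Q$.

Finally, form $\phi$ for $p=p_0$, with $\mathcal A$ empty, $\mathcal B$ the whole of layer 2, and no $z$ terms. It is orthogonal to everything disclosed, and $\langle S(p_0),\phi\rangle=1$. Moreover,

$$\|\phi\|^2\le\frac1{m\tau_1^2}+\frac{2\Omega_2}{m^2\kappa^2}\le\tau_1^{-2}+\Omega_2,$$

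which proves the assertion. □

*Proof of Theorem 1.2.* Let $m$ be the largest integer with $30\varepsilon\le\eta^{16D}$. Then

$$m=\Theta(\log^{1/3}(1/\varepsilon)),\qquad D=\Theta(\log^{2/3}(1/\varepsilon)),\qquad\tau_1\ge30\varepsilon.$$

Put $Q=4^{D-1}\eta^4/(900\varepsilon^2)$. Since $\eta^4=\exp(-O(m))$, we have $Q/4\ge\varepsilon^{-2}\exp(c\log^{2/3}(1/\varepsilon))$ for small $\varepsilon$.

Suppose a method has the required accuracy and expected work at most $Q/4$. Apply it to $(\mathcal P_n)$ for each value of $\xi_0$, and average over $\xi_0$. By Markov's inequality, with probability at least $\frac12$ it stops within $Q$ operations and has error at most $2\varepsilon$. By (5.7) and Proposition 6.1, its idealized run then stops within $Q$ operations and locates $-\varrho^HS(p_0)$ to within $3\varepsilon$, with probability at least $\frac12-o(1)$.

On the other hand, Proposition 6.2 and $\varrho^H\ge\frac13$ give

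$$\operatorname{dist}\big(\varrho^HS(p_0)\big)\ge\tfrac13\sqrt{450}\,\varepsilon>6\varepsilon$$

throughout those operations. By (6.1), the same probability is $o(1)$. This is a contradiction for large $n$. □

## REFERENCES

[1] C. Zhu and R. T. Rockafellar, *Primal-dual projected gradient algorithms for extended linear-quadratic programming*, SIAM J. Optim. 3 (1993), pp. 751–783.

[2] R. T. Rockafellar and R. J.-B. Wets, *Generalized linear-quadratic problems of deterministic and stochastic optimal control in discrete time*, SIAM J. Control Optim. 28 (1990), pp. 810–822.

[3] A. Shapiro, *On complexity of multistage stochastic programs*, Oper. Res. Lett. 34 (2006), pp. 1–8.

[4] G. Lan and Z. Zhou, *Dynamic stochastic approximation for multi-stage stochastic optimization*, Math. Programming 187 (2021), pp. 487–532.

[5] Y. Syed and G. Wang, *Optimal randomized multilevel Monte Carlo for repeatedly nested expectations*, in Proc. 40th International Conference on Machine Learning, 2023.

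[6] B. Şen, Y. Hu and D. Kuhn, *Multistage conditional compositional optimization*, arXiv:2604.14075, 2026.

[7] J. Zhang and P. Jaillet, *Efficient online mirror descent stochastic approximation for multi-stage stochastic programming*, preprint, 2025.

[8] S. Cetin, Y. Chen, D. A. Goldberg and Y. Zhang, *Online stochastic packing with general correlations*, preprint, 2025.

[9] M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen and P. von Wurstemberger, *Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations*, Proc. Roy. Soc. A 476 (2020), 20190630.

[10] M. Hutzenthaler, A. Jentzen and T. Kruse, *Overcoming the curse of dimensionality in the numerical approximation of parabolic partial differential equations with gradient-dependent nonlinearities*, Found. Comput. Math. 22 (2022), pp. 905–966.

[11] M. B. Giles, *Multilevel Monte Carlo path simulation*, Oper. Res. 56 (2008), pp. 607–617.

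[12] C.-H. Rhee and P. W. Glynn, *Unbiased estimation with square root convergence for SDE models*, Oper. Res. 63 (2015), pp. 1026–1043.

[13] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, *Stochastic bias-reduced gradient methods*, in Advances in Neural Information Processing Systems 34, 2021.

[14] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Math. Programming 184 (2020), pp. 71–120.
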